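# A short proof of the inversion formula for multivariate spatial ranks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Konen proved that every Borel probability measure $P$ on $\mathbb{R}^n$, $n\ge1$, is obtained from its spatial rank $R_P$ through the identity $P=\gamma_n(-\Delta)^{\frac{n-1}{2}}\nabla\cdot R_P$ between tempered distributions, where $\gamma_n$ is an explicit constant. We give a short, self-contained proof of this theorem in full generality. Once multiplied by $e^{-\varepsilon|x|}$, the kernel $x/|x|$ is the gradient of an integrable function whose Fourier transform is a multiple of a Cauchy density. The identity then follows from Fubini's theorem and dominated convergence, by the same computation in odd and even dimensions. We also rederive Konen's pointwise versions of the identity, under his integrability or Hölder assumptions on the density of $P$.

**MSC2020 subject classifications:** Primary 62E10, 62H05; secondary 42B10.

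**Keywords and phrases:** Spatial rank, Inversion formula, Cauchy distribution, Abel summation, Fractional Laplacian.

## 1. Introduction

A probability measure on the real line is the distributional derivative of its cumulative distribution function (cdf). One would like any multivariate substitute for the cdf to come with a similar inversion formula. A widely used substitute, tied to the geometric quantiles of Chaudhuri [1], is the *spatial rank* $R_P$. Its value at $x$ is the mean unit vector pointing from a $P$-distributed point towards $x$. Koltchinskii [4] showed that $R_P$ determines $P$, and Konen [5] found the inversion formula
$$P=\gamma_n(-\Delta)^{\frac{n-1}{2}}\nabla\cdot R_P ,$$
which holds in the sense of tempered distributions for every Borel probability measure $P$ on $\mathbb{R}^n$.

The proof in [5] first computes the distributional Fourier transform of $1/|x|$ by means of Bessel functions, and differentiates it to obtain a principal value distribution. It then treats Schwartz densities, separately for $n=1$, odd $n\ge 3$ and even $n$. General measures are reached by mollification, truncation and weak convergence.

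Two shortcuts are available in the literature. For odd $n$, Lyons and Zumbrun [6] recover a measure from its mean distance function, whose gradient is $R_P$, by Fubini's theorem and repeated use of Green's identity. They handle even $n$ by embedding $\mathbb{R}^n$ in $\mathbb{R}^{n+1}$, which gives uniqueness but not the formula above. Alternatively, for $n\ge2$, one can view $\nabla\cdot R_P$ as a Riesz potential and appeal to the inversion theory of such potentials; see [8, Chapter V] and, for $L^p$ densities, [7]. This transfers the main computation to that theory. Related identities for the kernels $|x|^{1+s}$ are obtained in [3] from finite-part Fourier transforms.

The proof given here covers all dimensions at once and applies the Fourier transform to integrable functions only. It involves no Bessel functions, principal values, Riesz potentials, Green identities or approximation of $P$. The only Fourier integral that has to be evaluated is $\int_{\mathbb{R}}e^{-|x|}e^{ixt}\,dx=2/(1+t^2)$.

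The ingredients are classical. The reduction to a point mass by Fubini's theorem is the one used in [6]. Exponential damping is Abel summation, also familiar as the screening of the Coulomb potential. The Fourier transform of $e^{-|x|}$ is the Poisson kernel [9, Chapter I], which we rederive from the well-known fact that a multivariate Cauchy law has Cauchy marginals. Our contribution is to notice that the damped rank kernel is exactly a multiple of $\nabla e^{-\varepsilon|x|}$, so that these facts give the theorem directly.

Section 2 states the results and Section 3 fixes notation. The main theorem is proved in Section 4 from two short lemmas, whose proofs are in Appendix A. Section 5, which is not needed for the main theorem, deduces the pointwise statements of [5].

## 2. Main results

Let $K(x)=x/|x|$ for $x\in\mathbb{R}^n\setminus\{0\}$, and let $K(0)=0$.

**Definition 2.1.** *The spatial rank of a Borel probability measure $P$ on $\mathbb{R}^n$ is*
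$$R_P(x)=\int_{\mathbb{R}^n}K(x-z)\,dP(z),\qquad x\in\mathbb{R}^n .$$

**Definition 2.2** (The operator $\mathscr{L}_n$)**.** *Let $1/\gamma_n=2^n\pi^{\frac{n-1}{2}}\Gamma(\frac{n+1}{2})$. For a Schwartz function $\psi$, put*
$$\mathscr{L}_n^*\psi=-\gamma_n\nabla(-\Delta)^{\frac{n-1}{2}}\psi .$$
*The operator $\mathscr{L}_n=\gamma_n(-\Delta)^{\frac{n-1}{2}}\nabla\cdot$ acts by $\langle\mathscr{L}_n\Lambda,\psi\rangle=\langle\Lambda,\mathscr{L}_n^*\psi\rangle$. Its domain $D(\mathscr{L}_n)$ is $(\mathscr{S}')^n$ for odd $n$ and $(\mathscr{S}_{1/2}')^n$ for even $n$ (see Section 3).*

This is the operator of [5], with the same domain. The minus sign in $\mathscr{L}_n^*$ is missing from [5, Definition 2.3], but it is forced by the duality relation stated there, since the adjoint of the divergence is $-\nabla$.

The main theorem is the following; it is Theorem 2.4 in [5].

**Theorem 2.3.** *For every $n\ge1$ and every Borel probability measure $P$ on $\mathbb{R}^n$, we have $R_P\in D(\mathscr{L}_n)$ and $P=\mathscr{L}_nR_P$ in $\mathscr{S}'$. Explicitly,*
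$$\int_{\mathbb{R}^n}\psi\,dP=\int_{\mathbb{R}^n}\big(R_P(x),\mathscr{L}_n^*\psi(x)\big)\,dx\qquad\text{for all }\psi\in\mathscr{S}. \tag{1}$$

When $P$ has a sufficiently regular density, the identity also holds pointwise. The next two statements are Theorems 2.5 and 2.6 in [5].

**Theorem 2.4** (Odd dimensions)**.** *Suppose that $n\ge3$ is odd and that $P$ has a density $f$ on an open set $\Omega\subset\mathbb{R}^n$.*

1. *If $f\in L^p_{\rm loc}(\Omega)$ with $p>n$, then $R_P\in\mathscr{C}^{n-1}(\Omega)\cap H^n_{\rm loc}(\Omega)$ and $f=\mathscr{L}_nR_P$ almost everywhere on $\Omega$.*
2. *If $f\in\mathscr{C}^{k,\alpha}_{\rm loc}(\Omega)$ with $k\ge0$ and $0<\alpha<1$, then $R_P\in\mathscr{C}^{k+n}(\Omega)$ and $f=\mathscr{L}_nR_P$ everywhere on $\Omega$.*

**Theorem 2.5** (Even dimensions)**.** *Suppose that $n\ge2$ is even and that $P$ has a density $f$ on $\mathbb{R}^n$. Put $v=\gamma_n(-\Delta)^{\frac{n-2}{2}}\nabla\cdot R_P$, so that $\mathscr{L}_nR_P=(-\Delta)^{1/2}v$.*

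1. *If $n>2$ and $f\in L^p_{\rm loc}\cap L^2$ with $p>n$, then $R_P\in\mathscr{C}^{n-1}\cap H^n_{\rm loc}$, $v\in H^1$, and $f=\mathscr{L}_nR_P=\mathscr{F}^{-1}(|\xi|\widehat v)$ almost everywhere.*
2. *If $f\in\mathscr{C}^{k,\alpha}$ with $k\ge0$ and $0<\alpha<1$, then $R_P\in\mathscr{C}^{k+n}$ and, at every $x\in\mathbb{R}^n$,*
$$f(x)=\mathscr{L}_nR_P(x)=c_{n,1/2}\lim_{\eta\to0}\int_{|z-x|>\eta}\frac{v(x)-v(z)}{|x-z|^{n+1}}\,dz .$$

## 3. Notations

- Integrals and function spaces are over $\mathbb{R}^n$ unless otherwise indicated. We write $(a,b)=\sum_ja_jb_j$ for $a,b\in\mathbb{C}^n$, and $\lesssim$ for an inequality up to a constant factor.
- $\mathscr{S}$ is the Schwartz space. $\mathscr{S}_{1/2}$ is the space of smooth $u$ for which all the seminorms $\sup_x(1+|x|^{n+1})|\partial^\beta u(x)|$ are finite. A prime denotes the topological dual.
- The Fourier transform is $\mathscr{F}u(\xi)=\widehat u(\xi)=\int e^{-i(x,\xi)}u(x)\,dx$. For $\psi\in\mathscr{S}$ and $s\ge0$, we set $(-\Delta)^s\psi=\mathscr{F}^{-1}(|\xi|^{2s}\widehat\psi)$. The normalization of $\mathscr{F}$ in [5] is different, but the operator $(-\Delta)^s$ is the same.
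- $H^k$ is the $L^2$ Sobolev space of order $k$. Functions in $\mathscr{C}^{k,\alpha}$ have bounded derivatives up to order $k$, those of order $k$ being $\alpha$-Hölder continuous.
- The usual constant $c_{n,1/2}$ is given by $1/c_{n,1/2}=\int(1-\cos y_1)|y|^{-n-1}dy$; see [2, Section 3].

## 4. Recovering an arbitrary probability measure

For $\psi\in\mathscr{S}$, Definition 2.2 reads
$$\mathscr{L}_n^*\psi(x)=\frac1{(2\pi)^n}\int e^{i(x,\xi)}h(\xi)\,d\xi,\qquad h(\xi)=-i\gamma_n\,\xi\,|\xi|^{n-1}\widehat\psi(\xi). \tag{2}$$

We use two lemmas, both proved in Appendix A. The first one ensures that the right-hand side of (1) makes sense.

**Lemma 4.1.** *There is a continuous seminorm $N$ on $\mathscr{S}$ such that $|\mathscr{L}_n^*\psi(x)|\le N(\psi)/(1+|x|^{n+1})$ for all $\psi\in\mathscr{S}$ and $x\in\mathbb{R}^n$.*

**Lemma 4.2.** *For all $\varepsilon>0$ and $\xi\in\mathbb{R}^n$,*
$$\gamma_n\int e^{-\varepsilon|x|}e^{i(x,\xi)}\,dx=\frac{\varepsilon}{(\varepsilon^2+|\xi|^2)^{\frac{n+1}{2}}}.$$

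**Proof of Theorem 2.3.** The field $R_P$ is Borel and bounded, so it belongs to $D(\mathscr{L}_n)$. By Lemma 4.1, $\mathscr{L}_n^*\psi$ is integrable and $\mathscr{L}_nR_P$ is a tempered distribution. It remains to prove (1).

For $\varepsilon>0$, let $K_\varepsilon(x)=e^{-\varepsilon|x|}K(x)$. Then
$$K_\varepsilon(x)=-\frac1\varepsilon\,\nabla e^{-\varepsilon|x|}\qquad(x\neq0).$$
The function $e^{-\varepsilon|x|}$ is Lipschitz and decays exponentially, so an integration by parts and Lemma 4.2 give
$$\gamma_n\int K_\varepsilon(x)\,e^{i(x,\xi)}\,dx=\frac{i\xi}{(\varepsilon^2+|\xi|^2)^{\frac{n+1}{2}}}. \tag{3}$$

Fix $z\in\mathbb{R}^n$. Since $K_\varepsilon$ and $h$ are integrable, (2), (3) and Fubini's theorem yield
$$\int\big(K_\varepsilon(x-z),\mathscr{L}_n^*\psi(x)\big)\,dx=\frac1{(2\pi)^n}\int\Big(\frac{|\xi|^2}{\varepsilon^2+|\xi|^2}\Big)^{\frac{n+1}{2}}e^{i(z,\xi)}\,\widehat\psi(\xi)\,d\xi .$$
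The two integrands are dominated by $|\mathscr{L}_n^*\psi|$ and $|\widehat\psi|$, respectively. Letting $\varepsilon\to0$ and using Fourier inversion, we get
$$\int\big(K(x-z),\mathscr{L}_n^*\psi(x)\big)\,dx=\psi(z).$$
This holds for every $z$, so we may integrate it against $dP(z)$. Fubini's theorem applies because $|K|\le1$ and $\mathscr{L}_n^*\psi\in L^1$, and it gives (1). ∎

The proof also explains the constant in the theorem. By Lemma 4.2 at $\xi=0$, $\gamma_n$ is the factor that makes $\gamma_ne^{-|x|}$ a probability density, and $K$ is the location score of that density.

## 5. Regularity and pointwise recovery

In [5], Theorems 2.4 and 2.5 are derived from the distributional identity by an elliptic bootstrap. We use (3) and standard convolution estimates instead.

**Proposition 5.1.** *Suppose that $n\ge2$ and that $P$ has a density $f$ on an open set $\Omega$.*

1. *If $f\in L^p_{\rm loc}(\Omega)$ with $p>n$, then $R_P\in\mathscr{C}^{n-1}(\Omega)\cap H^n_{\rm loc}(\Omega)$, and $\partial^\beta R_P=(\partial^\beta K)*P$ on $\Omega$ for $|\beta|\le n-1$.*
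2. *If $f\in\mathscr{C}^{k,\alpha}_{\rm loc}(\Omega)$ with $k\ge0$ and $0<\alpha<1$, then $R_P\in\mathscr{C}^{k+n,\alpha}_{\rm loc}(\Omega)$.*

**Proof.** Fix $x_0\in\Omega$. Choose $\chi\in\mathscr{C}_c^\infty(\Omega)$ equal to $1$ near $x_0$, and put $g=\chi f$. Then $R_P=K*g+K*((1-\chi)P)$. Near $x_0$, the second term can be differentiated under the integral sign any number of times. It therefore suffices to study $K*g$.

*Part 1.* Let $|\beta|\le n-1$. By homogeneity, $|\partial^\beta K(x)|\lesssim|x|^{-|\beta|}$. Hence $\partial^\beta K\in L^q_{\rm loc}$, where $q<\frac n{n-1}$ is the exponent conjugate to $p$. These pointwise derivatives are weak derivatives, as one sees by integrating by parts along the lines that are parallel to an axis and miss the origin. Thus $\partial^\beta(K*g)=(\partial^\beta K)*g$. This function is continuous, by Hölder's inequality and the continuity of translations in $L^q$.

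Now let $|\beta|=n$. By (3), $|\xi^\beta\widehat{K_\varepsilon}(\xi)|\le1/\gamma_n$. Plancherel's theorem then gives $\|\partial^\beta(K_\varepsilon*u)\|_{L^2}\le\|u\|_{L^2}/\gamma_n$ for $u\in L^1\cap L^2$. Since $K_\varepsilon*u\to K*u$ pointwise and boundedly, it follows that
$$\|\partial^\beta(K*u)\|_{L^2}\le\|u\|_{L^2}/\gamma_n\qquad(|\beta|=n,\ u\in L^1\cap L^2). \tag{4}$$
Taking $u=g$ completes the proof of Part 1.

*Part 2.* We may place $n-1$ derivatives on $K$ and $k$ derivatives on $g$. So it is enough to show that $G*u\in\mathscr{C}^{1,\alpha}_{\rm loc}$ whenever $u\in\mathscr{C}^{0,\alpha}$ has compact support and $G$ is smooth off the origin and homogeneous of degree $1-n$.

We use the usual dyadic decomposition. Let $\theta$ be smooth, supported in the unit ball and equal to $1$ near $0$. The function $((1-\theta)G)*u$ is smooth. Moreover, $\theta G=\sum_{j\ge0}G_j$ in $L^1$, where
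$$G_j(y)=\big(\theta(2^jy)-\theta(2^{j+1}y)\big)G(y)=2^{j(n-1)}G_0(2^jy).$$
For $m=1,2$, the derivatives $\nabla^mG_j$ have integral zero, so
$$|\nabla^m(G_j*u)(x)|=\Big|\int\nabla^mG_j(y)\big(u(x-y)-u(x)\big)\,dy\Big|\lesssim2^{j(m-1-\alpha)} .$$
Hence $\sum_j\nabla(G_j*u)$ converges uniformly, and its increments over a distance $r$ are $\lesssim\sum_j2^{-j\alpha}\min(1,2^jr)\lesssim r^\alpha$. ∎

**Proof of Theorem 2.4.** Proposition 5.1 gives the regularity. For odd $n$, $\mathscr{L}_n$ is a differential operator of order $n$. On $\Omega$, the distribution $\mathscr{L}_nR_P$ is therefore the function computed from the weak derivatives of $R_P$ in Part 1, and from its classical derivatives in Part 2. By Theorem 2.3, this function equals $f$ almost everywhere. In Part 2 both are continuous, so they agree everywhere. ∎

**Proof of Theorem 2.5.** The regularity of $R_P$ again comes from Proposition 5.1. For bounded $u$ and $\eta>0$, put
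$$A_\eta u(x)=c_{n,1/2}\int_{|z-x|>\eta}\frac{u(x)-u(z)}{|x-z|^{n+1}}\,dz=\frac{c_{n,1/2}}2\int_{|y|>\eta}\frac{2u(x)-u(x+y)-u(x-y)}{|y|^{n+1}}\,dy .$$
By rotation and scaling, the Fourier multiplier $c_{n,1/2}\int_{|y|>\eta}(1-\cos(y,\xi))|y|^{-n-1}dy$ of $A_\eta$ increases to $|\xi|$ as $\eta\to0$. When $u=\psi\in\mathscr{S}$, the second difference above is $O(\min(1,|y|^2))$ in both $L^1(dx)$ and $L^\infty(dx)$. Hence $A_\eta\psi\to(-\Delta)^{1/2}\psi$ in $L^1\cap L^\infty$. Applying this to $\partial^\beta\psi$ shows that all derivatives of $(-\Delta)^{1/2}\psi$ lie in $L^1\cap L^\infty$.

In both parts of the theorem, $\partial^\beta R_P=(\partial^\beta K)*f\in L^1+L^\infty$ for $|\beta|\le n-1$. We may thus integrate by parts $n-1$ times in (1), which gives
$$\int f\psi\,dx=\int v\,(-\Delta)^{1/2}\psi\,dx\qquad(\psi\in\mathscr{S}). \tag{5}$$
We also have $|v|\lesssim|x|^{1-n}*f$.

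*Part 1.* For $n>2$, we have $|x|^{1-n}\in L^1+L^2$. Since $f\in L^1\cap L^2$, Young's inequality gives $v\in L^2$, and (4) gives $\nabla v\in L^2$. By Plancherel's theorem, (5) now says that $f=\mathscr{F}^{-1}(|\xi|\widehat v)$ almost everywhere.

*Part 2.* Here $f\in L^1\cap L^\infty$, so $v$ is bounded, and $v\in\mathscr{C}^{1,\alpha}_{\rm loc}$ by Proposition 5.1. The second difference of $v$ is then $O(\min(1,|y|^{1+\alpha}))$, locally uniformly in $x$. Consequently, $A_\eta v$ converges locally uniformly to a continuous function $w$. For $\psi\in\mathscr{C}_c^\infty$, Fubini's theorem and (5) give
$$\int w\psi\,dx=\lim_{\eta\to0}\int(A_\eta v)\,\psi\,dx=\lim_{\eta\to0}\int v\,A_\eta\psi\,dx=\int f\psi\,dx .$$
As $w$ and $f$ are continuous, they coincide everywhere. ∎

## Appendix A: Auxiliary proofs for Section 4

**Proof of Lemma 4.1.** For $n=1$, the claim is clear because $\mathscr{L}_1^*\psi=-\psi'/2$. Let $n\ge2$ and let $h$ be as in (2). The map $\xi\mapsto\xi|\xi|^{n-1}$ is smooth off the origin and homogeneous of degree $n$, so Leibniz's rule gives
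$$|\partial_j^{n+1}h(\xi)|\lesssim\sum_{k=0}^{n+1}|\xi|^{k-1}|\partial_j^k\widehat\psi(\xi)|\qquad(\xi\ne0).$$
Since $1/|\xi|$ is locally integrable, the $L^1$ norms of $h$ and $\partial_j^{n+1}h$ are bounded by a continuous seminorm of $\psi$. Almost every line parallel to the $j$th axis misses the origin. Integrating by parts $n+1$ times along these lines in (2), we get $|x_j|^{n+1}|\mathscr{L}_n^*\psi(x)|\le\|\partial_j^{n+1}h\|_{L^1}$ for each $j$. Together with $|\mathscr{L}_n^*\psi(x)|\le\|h\|_{L^1}$, this proves the lemma. ∎

**Proof of Lemma 4.2.** By scaling, we may take $\varepsilon=1$. For $n=1$, the claim is the elementary integral $\int_{\mathbb{R}}e^{-|x|}e^{ixt}dx=2/(1+t^2)$. Fourier inversion turns it into $\int_{\mathbb{R}}e^{-irt}(1+t^2)^{-1}dt=\pi e^{-|r|}$.

For $n\ge2$, consider the integrable radial function $\rho(\xi)=(1+|\xi|^2)^{-\frac{n+1}2}$. To compute $\widehat\rho(x)$, rotate $x$ onto the first axis and substitute $\xi=(t,\sqrt{1+t^2}\,y)$ with $t\in\mathbb{R}$ and $y\in\mathbb{R}^{n-1}$. Then $1+|\xi|^2=(1+t^2)(1+|y|^2)$ and $d\xi=(1+t^2)^{\frac{n-1}2}dt\,dy$, so that
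$$\widehat\rho(x)=\int_{\mathbb{R}}\frac{e^{-i|x|t}}{1+t^2}\,dt\int_{\mathbb{R}^{n-1}}\frac{dy}{(1+|y|^2)^{\frac{n+1}2}}$$
is a positive multiple of $e^{-|x|}$. By Fourier inversion, $\int e^{-|x|}e^{i(x,\xi)}dx=C\rho(\xi)$ for some constant $C$. Setting $\xi=0$, and using polar coordinates and Legendre's duplication formula, we find
$$C=\int e^{-|x|}dx=\frac{2\pi^{n/2}\,\Gamma(n)}{\Gamma(n/2)}=2^n\pi^{\frac{n-1}2}\Gamma\Big(\frac{n+1}2\Big)=\frac1{\gamma_n}.\qquad∎$$
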